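# Oracle efficiency of the doubly robust learner for right-censored outcomes beyond linear smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust learner for right-censored outcomes is asymptotically equivalent to its oracle when the second-stage regression is a linear smoother, and it has been conjectured that the same holds for a broader class of methods. We prove this for two classes, without changing the algorithm or the oracle. The first consists of all lasso-type methods, including the highly adaptive lasso, trend filtering and univariate shape-constrained regression. Here equivalence holds in the empirical norm with no sparsity or eigenvalue condition, and we determine exactly which nuisance rates suffice. The second consists of monotone combinations of linear smoothers, including isotonic regression and the fused lasso, for which equivalence holds at a fixed covariate value. Both results extend to pooled cross-fitting. A counterexample shows that they do not extend to all convex least squares methods.

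*Keywords:* Censoring unbiased transformation, highly adaptive lasso, isotonic regression, pseudo-outcomes, stability.

## 1 Introduction

A regression function $m(w)=\mathbb E[Y\mid W=w]$ can be estimated from right-censored data by replacing each outcome with a pseudo-outcome and running an ordinary regression method. The pseudo-outcomes involve estimated nuisance functions. The procedure is called *oracle efficient* if it differs from the fit based on the true nuisance functions by a term of smaller order than the convergence rate of that fit. Limit distributions can then be taken over from the oracle.

Kennedy (2023) proved oracle efficiency of the DR-learner for linear smoothers, and Rambachan et al. (2022) gave an integrated version. Sandqvist (2024) extended the transformation of Rubin and van der Laan (2007) to general processes censored at random. His Theorem 2.1 expresses its bias as a product of nuisance errors. His Proposition 1 concludes that a linear smoother with rate $n^{-\alpha}$ is oracle efficient if the nuisance rates $n^{-\alpha_1}$ and $n^{-\alpha_2}$ satisfy $\alpha_1+\alpha_2>\alpha$. He conjectures that this extends beyond linear smoothers, and that pooling cross-fitted pseudo-outcomes recovers the full-sample oracle.

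Another line of work bounds the risk of the two-stage estimator, typically up to a constant factor. See Nie and Wager (2021), Foster and Syrgkanis (2023) and van der Laan et al. (2024), and for censored data Qiu et al. (2025) and Garriga et al. (2026). Such bounds do not show that the feasible and oracle fits agree to first order. For isotonic estimators, limit distributions with estimated nuisance functions are available under differentiability conditions (Westling and Carone, 2020; Westling et al., 2020).

This paper deduces oracle efficiency of nonlinear methods from their convergence rate. Theorem 3.1 is a deterministic stability inequality for lasso-type fits, valid for every design and every tuning parameter. Theorem 3.2 turns it into a necessary and sufficient condition on the nuisance rates. Theorem 3.3 treats a fixed covariate value, and Proposition 2 treats pooled cross-fitting.

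The proofs use several known ideas. Replacing a fit by a nearby sparse one goes back to Maurey (see Pisier, 1981); we do so through Carathéodory's theorem and Milman's $M^*$ bound. Controlling near-maximizers by slightly rotating the noise is familiar from the theory of Gaussian fields (Chatterjee, 2014). The coupling behind Theorem 3.3 is of the kind used by Chatterjee (2019) to bound fluctuations from below.

Section 2 recalls the transformation, Section 3 contains the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Doubly robust censoring unbiased transformation

We use the setting of Sandqvist (2024). A càdlàg process $X$ is observed until a censoring time $C>0$, and $X^u$ denotes the process stopped at $u$. The covariate $W$ is part of $X(0)$. The outcome $Y$ is a square-integrable function of $X^\eta$ for a fixed horizon $\eta$. Put $Q_u=\mathbb E[Y\mid X^u]$ and $G(u)=\mathbb P(C>u\mid X)$, and let $\gamma(u)$ be the hazard of $C$ given $X$ with respect to a measure $\mu$. Estimates $\hat Q$ and $(\hat G,\hat\gamma)$ are computed from a separate sample $D_I$.

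**Assumption 1.** (Coarsening at random and positivity.) Under both the true and the estimated censoring law, the $\mu$-density of $C$ given $X$ at $u$ is a measurable function of $(u,X^u)$. Moreover, $G(\eta-)\wedge\hat G(\eta-)\ge\epsilon_0>0$.

This is assumed throughout. The next assumption is used only where stated.

**Assumption 2.** (Boundedness.) We have $\mu[0,\eta)<\infty$, and $|Y|$, $|\hat Q|$ and $\gamma$ are bounded by a constant $B$.

### 2.1 Transformation

The estimated pseudo-outcome is
$$
\hat Y=\frac{Y1_{(C\ge\eta)}}{\hat G(\eta-)}+\frac{\hat Q_C1_{(C<\eta)}}{\hat G(C)}-\int_{[0,\eta)}1_{(C\ge u)}\frac{\hat Q_u}{\hat G(u)}\hat\gamma(u)\,d\mu(u).\tag{1}
$$
The oracle pseudo-outcome $Y^*$ is the same expression without hats. Theorem 2.1 of Sandqvist (2024) gives $\mathbb E[Y^*\mid W]=m(W)$, $\operatorname{Var}[Y^*\mid W]\ge\operatorname{Var}[Y\mid W]$, and
$$
b(w):=\mathbb E[\hat Y-Y^*\mid D_I,W=w]=\mathbb E\Big[\int_{[0,\eta)}(Q_u-\hat Q_u)(\hat\gamma-\gamma)(u)\frac{G(u-)}{\hat G(u)}\,d\mu(u)\Bigm| D_I,W=w\Big].\tag{2}
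$$
Measure the first nuisance error by
$$
e_{1,q}(w)=\mathbb E\Big[\int_{[0,\eta)}|\hat Q_u-Q_u|^q\,d\mu(u)\Bigm|D_I,W=w\Big]^{1/q},
$$
and define $e_{2,q}$ in the same way from $\hat\gamma-\gamma$. Let $\|\cdot\|_q$ be the $L^q$ norm under the law of $W$. For $q=\infty$ we use essential suprema.

**Lemma 1.** (Error of the pseudo-outcomes.) *We have $|b|\le\epsilon_0^{-1}e_{1,2}\,e_{2,2}$. Under Assumption 2, for each $2\le q<\infty$ there is a constant $K$ such that*
$$
\mathbb E\big[|\hat Y-Y^*|^q\mid D_I,W=w\big]^{1/q}\le K\{e_{1,q}(w)+e_{2,q}(w)\}.
$$

The proof is in Section A.

## 3 Asymptotics and inference

We study Algorithm 1 of Sandqvist (2024). Given $D_I$, it computes (1) for $n$ further i.i.d. observations and applies a regression method $T$.

From now on $\hat Y$, $Y^*$, $m$ and $b$ also denote the vectors of values at these observations. The estimator and its oracle are
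$$
\hat m=T(\hat Y),\qquad \tilde m=T(Y^*).
$$
Let $\mathcal G=\sigma(D_I,W_1,\dots,W_n)$. Given $\mathcal G$, the coordinates of $\xi=\hat Y-Y^*-b$ are independent and centered. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=|\cdot|/\sqrt n$. The vector $Z\sim N(0,I_n)$ is independent of all data.

### 3.1 Sample splitting estimator with a lasso-type second stage

Call $T:\mathbb R^n\to\mathbb R^n$ a *lasso-type method* if $T(y)=\Psi\hat\beta$, where
$$
\hat\beta\in\arg\min\Big\{\tfrac12|y-\Psi\beta|^2+\lambda^\top\beta:\ \beta\in[0,\infty)^M,\ a^\top\beta=a_0\Big\}.\tag{3}
$$
Here $\Psi$ is any $n\times M$ matrix, $\lambda\in[0,\infty)^M$, and the feasible set is nonempty. Signed coefficients are obtained by including the negative of a column, an inequality constraint by including a zero column, and no constraint by taking $a=0$ and $a_0=0$. Thus (3) covers:

- the penalized and the constrained lasso;
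- the highly adaptive lasso (HAL) of Benkeser and van der Laan (2016);
- trend filtering of every order and wavelet soft thresholding;
- univariate isotonic and convex regression and their additive versions;
- least squares stacking over a simplex.

Let $\Pi_S$ be the orthogonal projection onto the span of the columns indexed by $S$, and put
$$
\|x\|_\Psi=\max_{S\neq\emptyset}\frac{|\Pi_Sx|}{\sqrt{\#S}},\qquad L=\log(2nM).
$$
If $x$ has independent centered coordinates bounded by $\delta$, then $\|x\|_\Psi=O_{\mathbb P}(\delta\sqrt L)$ for every $\Psi$; see (5) below.

**Theorem 3.1.** (Stability of lasso-type methods.) *There are universal constants $c,K>0$ with the following property. For every lasso-type method $T$, every $\tau>0$, and all $x,y\in\mathbb R^n$ with $\|x\|_\Psi\le c\tau$,*
$$
|T(y+x)-T(y)|^2\le K\,\frac{\|x\|_\Psi}{\tau}\Big\{\tau^2+L\,\mathbb E|T(y+\tau Z)-T(y)|^2\Big\}.
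$$

The proof is in Section B. Since the inequality holds for all $x$ and $y$, it applies to a perturbation that depends on the responses, as $\xi$ depends on $Y^*$. Its main step bounds the degrees of freedom of $T$ by a logarithmic multiple of its mean squared response to noise. Related bounds on the size of the lasso model, such as that of Bickel et al. (2009), involve eigenvalues of the design.

In the next theorem $\Psi$ is $\mathcal G$-measurable and $M=M_n$ is deterministic. The tuning parameters $(\lambda,a,a_0)$ may be any functions of the data, with the same values used in every fit.

**Assumption 3.** (Rate of the second stage.) For some fixed $\tau>0$ and some $r_n=n^{-\alpha+o(1)}$ with $0<\alpha\le1/2$,
$$
\|T(Y^*)-m\|_n+\|T(Y^*+\tau Z)-m\|_n=O_{\mathbb P}(r_n).
$$

The noise $\tau Z$ is not part of the algorithm, and $\tau$ may be arbitrarily small. Under Assumption 2, both terms are errors in uncensored regression problems with independent sub-Gaussian noise, which is the usual setting of rate theorems.

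**Theorem 3.2.** (Oracle efficiency and the exact nuisance rates.) *Let $T$ be a lasso-type method with $\log(2M)\le n^{o(1)}$, and impose Assumptions 2 and 3. Suppose that, for some $q\in[4,\infty]$ and $\alpha_1,\alpha_2>0$,*
$$
\|e_{1,q}\|_q=O_{\mathbb P}(n^{-\alpha_1}),\qquad\|e_{2,q}\|_q=O_{\mathbb P}(n^{-\alpha_2}).
$$
*If*
$$
\alpha_1+\alpha_2>\alpha\qquad\text{and}\qquad\alpha_1\wedge\alpha_2>2\alpha/q,\tag{4}
$$
*then there is a $\kappa>0$ such that*
$$
\|\hat m-\tilde m\|_n=O_{\mathbb P}(n^{-\alpha-\kappa})=o_{\mathbb P}(r_n).
$$
*Conversely, let $\alpha<1/2$ and suppose that (4) fails. Then there are a distribution, nuisance estimators and a lasso-type method that satisfy all other hypotheses, but for which $\|\hat m-\tilde m\|_n$ is not $o_{\mathbb P}(r_n)$.*

The proof is in Section C. For $q=\infty$, condition (4) is the product condition known for linear smoothers. For $q=4$, it says that both exponents exceed $\alpha/2$. By Markov's inequality, the conclusion gives $\hat m_i-\tilde m_i=o_{\mathbb P}(r_n)$ at all but a vanishing fraction of the design points. For HAL in a fixed dimension, $\log M=O(\log n)$.

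Neither the bound on $M$ nor the second term in Assumption 3 can be dropped.

**Proposition 1.** (Limits of oracle efficiency.) *Let $0<\alpha<1/2$ and $r_n=n^{-\alpha}$. There is a model satisfying Assumption 2, with known censoring law and $|\hat Q-Q|\le r_n$, in which $\|\hat m-\tilde m\|_n$ is not $o_{\mathbb P}(r_n)$ for either of the following:*

1. *a least squares estimator over a convex set that satisfies Assumption 3;*
2. *a lasso with $M=2n$ for which $T(Y^*)=m$.*

The examples are given in Section C.

### 3.2 Sample splitting estimator at a fixed covariate value

Now let $T:\mathbb R^n\to\mathbb R$ estimate $m(w)$ at a fixed $w$. Say that $T$ is *dominated* by a finite set $\mathcal P$ of nonzero weight vectors if
$$
T(y')-T(y)\le\max_{p\in\mathcal P}\langle p,y'-y\rangle\qquad\text{for all }y,y'.
$$
This holds for every nondecreasing, translation equivariant function of the linear smoothers $\langle p,y\rangle$, such as a composition of maxima, minima, medians and averages. The individual smoothers may be far noisier than $T$.

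Suppose that $v$ is a vector with $\langle p,v\rangle\ge|p|$ for all $p\in\mathcal P$. The objects $T$, $\mathcal P$ and $v$ may depend on $\mathcal G$. Put
$$
A=|v|,\qquad\Delta=\max_{p\in\mathcal P}\frac{|\langle p,\xi\rangle|}{|p|},\qquad\rho=\max_{p\in\mathcal P}\max_i\frac{|p_i|}{|p|}.
$$
An important example is the *interval family*. It consists of the averages over all intervals of indices containing a given $\mathcal G$-measurable index $j$. For this family we take $v_i=(1+|i-j|)^{-1/2}$, so that $A^2\le2+2\log n$. Let $\mathbf 1_j$ be the $j$th unit vector.

**Theorem 3.3.** (Pointwise oracle efficiency.) *Let $T$ be dominated by $\mathcal P$, and let $\tilde m-m(w)=O_{\mathbb P}(r_n)$ for a positive sequence $r_n$. Assume the following.*

- *(i) For some constant $K$, two conditionally independent copies $Y^*,Y'$ of the oracle pseudo-outcome satisfy $\mathbb P(1/K\le|Y'-Y^*|\le K\mid W)\ge1/K$.*
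- *(ii) $A\Delta=o_{\mathbb P}(1)$.*
- *(iii) $\max_{p\in\mathcal P}|\langle p,b\rangle|=o_{\mathbb P}(r_n)$.*
- *(iv) Either (a) $A^2\rho\log(2\#\mathcal P)=o_{\mathbb P}(1)$, or (b) $\mathcal P$ is the interval family and $T(Y^*+s\mathbf 1_j)-T(Y^*)=o_{\mathbb P}(r_n)$ for every fixed $s\in\mathbb R$.*

*Then $\hat m-m(w)=\tilde m-m(w)+o_{\mathbb P}(r_n)$.*

The proof is in Section D. Condition (i) follows from Assumption 2 and $\inf_z\operatorname{Var}[Y\mid W=z]>0$, because $Y'-Y^*$ is then bounded and has conditional variance bounded away from zero. Condition (iv) says that a single observation is negligible.

For one linear smoother we may take $A=1$. Conditions (ii) and (iii) then follow from conditions (ii)–(vi) in Proposition 1 of Sandqvist (2024), and (iv)(a) is the usual weight condition for asymptotic normality. So that proposition is the case $\#\mathcal P=1$, up to the regularity conditions (i) and (iv).

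For a nonlinear application, let $W$ be real with an atomless law, order the observations by $W$, and let $W_j$ be nearest to $w$. Let $T(y)$ be the $j$th coordinate of the minimizer of
$$
\tfrac12|y-f|^2+\sum_{i<n}\big\{\lambda_+(f_{i+1}-f_i)_++\lambda_-(f_{i+1}-f_i)_-\big\},
$$
where $\lambda_\pm\in[0,\infty]$ are $\mathcal G$-measurable and $\infty\cdot0=0$. The choice $(0,\infty)$ gives isotonic regression. The choice $\lambda_+=\lambda_-$ gives the fused lasso, which is univariate HAL.

**Corollary 3.3.1.** (Isotonic regression and the fused lasso.) *Impose Assumption 2 and $\inf_z\operatorname{Var}[Y\mid W=z]>0$. Let $w$ lie in the support of $W$, let $m$ be continuous at $w$, and let $\lambda_++\lambda_-\to\infty$ in probability. Suppose that $\tilde m-m(w)=O_{\mathbb P}(n^{-\alpha})$ and that, with the maximum taken over intervals,*
$$
\max_{I\ni j}\frac1{\#I}\sum_{i\in I}e_{k,2}(W_i)^2=O_{\mathbb P}(n^{-2\alpha_k}),\qquad k=1,2,
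$$
*where $\alpha,\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2>\alpha$. Then $\hat m-\tilde m=o_{\mathbb P}(n^{-\alpha})$.*

The proof is in Section E. The corollary needs no derivative of $m$, no design density and no limit theory for the oracle. It also applies at boundary points, as in regression discontinuity designs, whenever the oracle attains the stated rate there.

### 3.3 Cross-fitted estimator

Split $n$ observations into a fixed number of folds. Compute each $\hat Y_i$, and define each $b_i$, with the nuisance estimates from the other folds. Then apply $T$ once to all $n$ pseudo-outcomes.

**Proposition 2.** (Pooled cross-fitting.) *Suppose that $\Psi$ in Section 3.1, or $T$, $\mathcal P$ and $v$ in Section 3.2, depend on the data only through the covariates. Impose the nuisance rate conditions on each fold's estimates. Then the first part of Theorem 3.2, Theorem 3.3 and Corollary 3.3.1 hold with $\tilde m$ equal to the full-sample oracle.*

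The proof is in Section F. This confirms the conjecture on pooling for the methods considered here. By contrast, averaging $K$ fold-specific fits multiplies the asymptotic bias by $K^\alpha$ (Sandqvist, 2024, Proposition 2).

## 4 Discussion

Oracle efficiency of the doubly robust learner does not require a linear second stage, although convexity alone is not enough. For lasso-type methods it follows from a convergence rate that survives a small amount of added noise, and (4) is the exact requirement on the nuisance exponents. Censoring enters the proofs only through the properties listed in Section 2, so the arguments also apply to other pseudo-outcomes with those properties.

Theorem 3.2 concerns the design points as a whole and does not give equivalence at a prescribed point. Its oracle shares the tuning parameters of the feasible fit, and we have not studied an oracle that tunes itself separately. Multivariate isotonic least squares, random forests and neural networks remain open.

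# Supplementary material

## A Proof of Lemma 1

The first claim follows from (2), positivity and the Cauchy–Schwarz inequality.

For the second, let $Y^\dagger$ be (1) computed with $\hat Q$ and the true censoring law. Put $\Lambda=\int_{[0,\eta)}|\hat\gamma-\gamma|\,d\mu$. Duhamel's equation
$$
\hat G(t)-G(t)=\int_{[0,t]}\hat G(u-)\frac{G(t)}{G(u)}(\gamma-\hat\gamma)(u)\,d\mu(u)
$$
gives $|1/\hat G-1/G|\le\Lambda/\epsilon_0^2$ on $[0,\eta)$. Comparing the terms of (1) and using Assumption 2, we see that $|\hat Y-Y^\dagger|$ is at most a constant times $\Lambda$. Also,
$$
|Y^\dagger-Y^*|\le\epsilon_0^{-1}\Big\{|\hat Q_C-Q_C|1_{(C<\eta)}+B\int_{[0,\eta)}|\hat Q_u-Q_u|\,d\mu(u)\Big\}.
$$
The density of $C$ given $X$ is at most $\gamma\le B$. Hence the first term in braces has conditional $q$th moment at most $Be_{1,q}^q$. Hölder's inequality bounds the moments of $\Lambda$ and of the remaining integral. ∎

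## B Proof of Theorem 3.1

In this section $\lesssim$ hides universal constants. The map $y\mapsto T(\tau y)/\tau$ is lasso-type with the same $\Psi$, so we may assume $\tau=1$.

### B.1 Preliminaries

Call $f$ *$k$-sparse* if it lies in the span of at most $k$ columns of $\Psi$. Then $|\langle x,f\rangle|\le\|x\|_\Psi\sqrt k\,|f|$.

Suppose that $x$ has independent centered coordinates that are standard normal or bounded by one. The unit sphere of the span of $k$ columns has a $1/2$-net with at most $5^k$ points. A union bound therefore gives
$$
\mathbb P(\|x\|_\Psi>t)\le\sum_{k\ge1}\big(5Me^{-t^2/8}\big)^k.\tag{5}
$$

Let $\operatorname{pen}(f)$ be the minimum of $\lambda^\top\beta$ over feasible $\beta$ with $\Psi\beta=f$, and $\infty$ if there is none. This is a proper polyhedral convex function, and $T$ is its proximal map. In particular, $T$ is nonexpansive.

Fix $y$, put $f_0=T(y)$, and define
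$$
h(u)=\operatorname{pen}(f_0+u)-\operatorname{pen}(f_0)-\langle y-f_0,u\rangle,\qquad g(z)=T(y+z)-f_0.
$$
Since $y-f_0\in\partial\operatorname{pen}(f_0)$, we have $h\ge0=h(0)$. The vector $g(z)$ minimizes $\frac12|z-u|^2+h(u)$ over $u$, so
$$
\langle z-g(z),u-g(z)\rangle\le h(u)-h(g(z))\qquad\text{for all }u.
$$
Taking $u=0$ gives
$$
|g(z)|^2+h(g(z))\le\langle z,g(z)\rangle.\tag{6}
$$
Put $V(z)=\langle z,g(z)\rangle-h(g(z))$, which lies in $[0,|z|^2]$. Since $\langle g,u\rangle-|g|^2\le|u|^2/4$, the same variational inequality gives
$$
\langle z,u\rangle\le V(z)+h(u)+|u|^2/4\qquad\text{for all }z,u.\tag{7}
$$

### B.2 Sparsification

The Gaussian width of a bounded set $N$ is $\omega(N)=\mathbb E\sup_{u\in N}\langle Z',u\rangle$, where $Z'\sim N(0,I_n)$. It is translation invariant. We use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2): if $\Gamma$ is an $\ell\times n$ matrix of independent standard normals, then
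$$
\mathbb E\operatorname{diam}(N\cap\ker\Gamma)\le c_0\,\omega(N)/\sqrt\ell
$$
for a universal constant $c_0$.

For $u_0$ with $h(u_0)<\infty$, $z\in\mathbb R^n$ and $t>0$, define
$$
N(u_0,z,t)=\{u:\ |u-u_0|\le t,\ h(u)\le h(u_0),\ \langle z,u\rangle=\langle z,u_0\rangle\}.
$$

**Lemma 2.** *The set $N=N(u_0,z,t)$ contains a point $u$ such that $f_0+u$ is $k$-sparse, where $\sqrt k\lesssim1+\omega(N)/t$.*

*Proof.* Let $\ell=\lfloor(c_0\omega(N)/t)^2\rfloor+1$. By the $M^*$ bound, there is an $\ell\times n$ matrix $\Gamma$ for which $(N-u_0)\cap\ker\Gamma$ has diameter less than $t$.

Let $\beta$ attain $\operatorname{pen}(f_0+u_0)$. By Carathéodory's theorem for cones, some $\beta'\ge0$ with at most $\ell+4$ nonzero entries gives the same values as $\beta$ to the $\ell+4$ linear forms
$$
\Gamma\Psi\beta,\qquad a^\top\beta,\qquad\lambda^\top\beta,\qquad\langle y-f_0,\Psi\beta\rangle,\qquad\langle z,\Psi\beta\rangle.
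$$
Put $u=\Psi\beta'-f_0$. Then $h(u)\le h(u_0)$, $\langle z,u\rangle=\langle z,u_0\rangle$ and $u-u_0\in\ker\Gamma$. By convexity, every point of the segment from $u_0$ to $u$ has these three properties. If $|u-u_0|>t$, the point of the segment at distance $t$ from $u_0$ contradicts the choice of $\Gamma$. Hence $u\in N$. ∎

### B.3 Degrees of freedom

Put $J=\langle Z,g(Z)\rangle\ge0$, $d=\mathbb EJ$ and $R^2=\mathbb E|g(Z)|^2$.

**Lemma 3.** *We have $d\lesssim1+LR^2$.*

*Proof.* We may assume $R>0$. Put $t=|g(Z)|+R$ and $N_Z=N(g(Z),Z,t)$. For $s\in(0,1]$, let $Z_s=\sqrt{1-s^2}\,Z+sZ'$, with $Z'$ independent of $Z$.

Every $u\in N_Z$ satisfies $|u|\le2t$, $\langle Z,u\rangle=J$ and $h(u)\le J-V(Z)$. Apply (7) with $z=Z_s$, and use $1-\sqrt{1-s^2}\le s^2$. This gives
$$
s\langle Z',u\rangle\le V(Z_s)-V(Z)+s^2J+t^2.
$$
Consequently,
$$
0\le\omega(N_Z)\le\bar\omega:=s^{-1}\big\{\mathbb E[V(Z_s)\mid Z]-V(Z)+s^2J+t^2\big\}.
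$$
The vectors $Z_s$ and $Z$ have the same law, and $\mathbb Et^2\le4R^2$. Hence
$$
\mathbb E\bar\omega\le sd+4R^2/s.
$$

Let $\Psi'$ be $\Psi$ with the fixed column $f_0$ appended. The point $u\in N_Z$ supplied by Lemma 2 is $(k+1)$-sparse for $\Psi'$, so
$$
J=\langle Z,u\rangle\le2t\sqrt{k+1}\,\|Z\|_{\Psi'}\lesssim\|Z\|_{\Psi'}(t+\bar\omega).
$$
By (5), $\|Z\|_{\Psi'}\lesssim\sqrt L$ outside an event $E$ of probability at most $1/(3n^2)$. The contribution of that event is
$$
\mathbb E[J1_E]\le R\,\{\mathbb E|Z|^4\,\mathbb P(E)\}^{1/4}\le R.
$$
Thus, for a universal $c_1\ge1$,
$$
d\le R+c_1\sqrt L\,(2R+sd+4R^2/s).
$$
Taking $s=1/(2c_1\sqrt L)$ gives $d\lesssim\sqrt LR+LR^2\lesssim1+LR^2$. ∎

### B.4 Conclusion

Put $t^2=\langle x,g(x)\rangle$. By (6), $|g(x)|\le t$ and $h(g(x))\le t^2$. We may assume $t>0$.

Both $N(g(x),x,t)$ and $N(0,x,t)$ are contained in $\{u:|u|\le2t,\ h(u)\le t^2\}$. By (7) and $\mathbb EV(Z)\le d$, this set has width at most $d+2t^2$. Lemma 2 gives a point $u_1$ of the first set and a point $u_2$ of the second such that $f_0+u_1$ and $f_0+u_2$ are $k$-sparse, with $\sqrt k\lesssim1+(d+2t^2)/t$.

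The difference $u_1-u_2$ is $2k$-sparse and has norm at most $3t$. Therefore
$$
t^2=\langle x,u_1-u_2\rangle\lesssim\|x\|_\Psi(t+d+t^2)\lesssim\|x\|_\Psi(1+d+t^2).
$$
If $\|x\|_\Psi$ is below a small universal constant, the last term can be absorbed on the left. Lemma 3 then yields
$$
|g(x)|^2\le t^2\lesssim\|x\|_\Psi(1+LR^2).\qquad∎
$$

## C Proofs of Theorem 3.2 and Proposition 1

### C.1 Sufficiency

If $q=\infty$, the hypotheses also hold for a sufficiently large finite $q$. So assume $q<\infty$. By (4), we can choose $\delta_n=n^{-\kappa_0}$ with $\kappa_0>0$ so small that
$$
q(\alpha_1\wedge\alpha_2)-(q-2)\kappa_0>2\alpha.
$$
Split $\hat Y_i-Y_i^*$ according to whether its absolute value is at most $\delta_n$, and center both parts given $\mathcal G$. This gives
$$
\hat Y-Y^*=x+x'+b,\qquad|x_i|\le2\delta_n.
$$
We bound the three terms separately.

- By (5), $\|x\|_\Psi=O_{\mathbb P}(\delta_n\sqrt L)$.
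- We have $\mathbb E[\|x'\|_n^2\mid D_I]\le\delta_n^{2-q}\,\mathbb E[|\hat Y_1-Y_1^*|^q\mid D_I]$. By Lemma 1, this is $O_{\mathbb P}(n^{(q-2)\kappa_0-q(\alpha_1\wedge\alpha_2)})$.
- By Lemma 1, Hölder's inequality and $q\ge4$, we have $\|b\|_2\le\epsilon_0^{-1}\|e_{1,2}\|_4\|e_{2,2}\|_4=O_{\mathbb P}(n^{-\alpha_1-\alpha_2})$.

Markov's inequality now gives $\|x'+b\|_n=O_{\mathbb P}(n^{-\alpha-\kappa_1})$ for some $\kappa_1>0$.

Given the data, $F=|T(Y^*+\tau Z)-T(Y^*)|$ is a $\tau$-Lipschitz function of $Z$. By the Gaussian Poincaré inequality, its conditional variance is at most $\tau^2$. Hence $\mathbb E[F\mid\text{data}]=F+O_{\mathbb P}(1)$, and Assumption 3 gives $\mathbb E[F^2\mid\text{data}]=O_{\mathbb P}(1+nr_n^2)$.

With probability tending to one, $\|x\|_\Psi\le c\tau$. Applying Theorem 3.1 at the realized data gives
$$
\|T(Y^*+x)-T(Y^*)\|_n^2=O_{\mathbb P}\big\{\delta_nL^{3/2}(n^{-1}+r_n^2)\big\}=O_{\mathbb P}(n^{-2\alpha-\kappa_0/2}).
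$$
Finally, $\|T(\hat Y)-T(Y^*+x)\|_n\le\|x'+b\|_n$ because $T$ is nonexpansive. ∎

### C.2 Necessity

Let $W$, $Y$ and $C$ be independent and uniform on $[0,1]$, $\{-1,1\}$ and $\{1,2\}$, respectively. The process reveals $Y$ at time $\eta=2$, and $\mu$ is counting measure on $\{1,2\}$. Only the nuisance values at time 1 matter, and their true values are $Q=0$ and $\gamma=1/2$. We have $m=0$ and
$$
Y^*=2Y1_{(C=2)},\qquad\hat Y=\hat Q+1_{(C=2)}\frac{Y-\hat Q}{1-\hat\gamma}.
$$
Take $r_n=n^{-\alpha}$.

Suppose first that $\alpha_1+\alpha_2\le\alpha$. Let $T$ fit a constant, and take $\hat Q=n^{-\alpha_1}$ and $\hat\gamma=(1-n^{-\alpha_2})/2$. Then
$$
b=\frac{n^{-\alpha_1-\alpha_2}}{1+n^{-\alpha_2}}\ge\frac{r_n}2,
$$
and the two fitted constants differ by $b+O_{\mathbb P}(n^{-1/2})$.

Suppose next that $\alpha_1\wedge\alpha_2\le2\alpha/q$. Let $T(y)_i=y_i1_{(W_i\le r_n^2)}$. This is least squares on a set of unit vectors, and it satisfies Assumption 3. On $\{W\le r_n^2\}$, set $\hat Q=1$ if $\alpha_1\le2\alpha/q$, and otherwise set $\hat\gamma=0$. Use the true values in all other respects.

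The nonzero nuisance error has $L^q$ norm at most $n^{-2\alpha/q}$, as required. However, $|\hat m_i-\tilde m_i|=1$ whenever $W_i\le r_n^2$ and $C_i=2$. Since $nr_n^2\to\infty$, we obtain $\|\hat m-\tilde m\|_n^2\ge\{1/2+o_{\mathbb P}(1)\}r_n^2$. ∎

### C.3 Proof of Proposition 1

Use the same model with $\hat\gamma=\gamma$ and $\hat Q=r_n$.

For part 1, let $T$ project onto $[-r_n,r_n]^n$. Assumption 3 holds trivially. Every observation with $C_i=1$ has $\tilde m_i=0$ and $\hat m_i=r_n$, and this occurs with probability $1/2$.

For part 2, let $T$ be coordinatewise soft thresholding at 2. Then $\tilde m=0=m$. Every observation with $C_i=2$ and $Y_i=-1$ has $\hat m_i=-r_n$, and this occurs with probability $1/4$. ∎

## D Proof of Theorem 3.3

We construct a sample whose law is close to that of $Y^*$, but whose fit lies above both $\hat m$ and $\tilde m$ up to a negligible error.

### D.1 A coupling

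Fix $0<\varepsilon\le1/(2K^2)$ and put $\theta=\varepsilon v/A$, so that $|\theta|=\varepsilon$. Work conditionally on $\mathcal G$, and let $Y'$ be an independent copy of $Y^*$. By (i),
$$
\nu_i:=\tfrac12\mathbb E\big[|Y_i'-Y_i^*|1_{(|Y_i'-Y_i^*|\le K)}\mid\mathcal G\big]\ge\frac1{2K^2}.
$$
Mark each index $i$ independently with probability $\pi_i=|\theta_i|/\nu_i\le1$. Put $Y_i^+=Y_i'$ if $i$ is marked and $Y_i'-Y_i^*$ has the sign of $\theta_i$ and absolute value at most $K$. Otherwise put $Y_i^+=Y_i^*$.

The increments $\zeta_i=Y_i^+-Y_i^*$ are independent and bounded by $K$. Each is zero or has the sign of $\theta_i$, and by symmetry its mean is $\theta_i$.

For a marked index, $Y_i^+$ equals $Y_i^*$ or $Y_i'$, so its law is at most twice that of $Y_i^*$. The density of $Y_i^+$ with respect to the law of $Y_i^*$ therefore lies in $[1-\pi_i,1+\pi_i]$, and the Kullback–Leibler divergence is at most $\pi_i^2$. Pinsker's inequality gives
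$$
d_{\rm TV}\{\mathcal L(Y^+\mid\mathcal G),\mathcal L(Y^*\mid\mathcal G)\}\le\Big(\sum_i\pi_i^2\Big)^{1/2}\le2K^2\varepsilon.\tag{8}
$$

### D.2 Domination of the perturbation

Let $s=0$ in case (a), where the terms $s\mathbf 1_j$ below are absent. Let $s=2K\log(2/\varepsilon)$ in case (b). We claim that, with probability at least $1-\varepsilon-o(1)$,
$$
\langle p,\zeta+s\mathbf 1_j\rangle\ge\frac{\varepsilon|p|}{2A}\ge|\langle p,\xi\rangle|\qquad\text{for all }p\in\mathcal P.\tag{9}
$$
The second inequality holds with probability tending to one by (ii).

In case (a), put $\bar p=p/|p|$. Given $\mathcal G$, the sum $\langle\bar p,\zeta\rangle$ has mean at least $\varepsilon/A$ and variance at most $K\sum_i\bar p_i^2|\theta_i|\le K\rho\varepsilon$. Its centered summands are bounded by $K\rho$. Since $A\ge1$, Bernstein's inequality gives
$$
\mathbb P\{\langle\bar p,\zeta\rangle<\varepsilon/(2A)\mid\mathcal G\}\le\exp\{-\varepsilon/(10KA^2\rho)\}.
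$$
A union bound and (iv)(a) prove the claim.

In case (b), $0\le\zeta_i\le K$, and hence $\mathbb E[e^{-\zeta_i/K}\mid\mathcal G]\le e^{-\theta_i/(2K)}$. Thus $\exp\{\sum(\theta_i/2-\zeta_i)/K\}$ is a supermartingale when the sum runs rightward from $j$, and also when it runs leftward from $j-1$. By the maximal inequality, with probability at least $1-2e^{-s/(2K)}=1-\varepsilon$, every interval $I\ni j$ satisfies
$$
\sum_{i\in I}\zeta_i+s\ge\frac12\sum_{i\in I}\theta_i\ge\frac{\varepsilon\sqrt{\#I}}{2A}.
$$
Dividing by $\#I$ proves the claim.

### D.3 Conclusion

Put $U=T(Y^++s\mathbf 1_j)$ and $U_0=T(Y^*+s\mathbf 1_j)$. In both cases $U_0=\tilde m+o_{\mathbb P}(r_n)$. On the event (9), domination by $\mathcal P$ and (iii) give
$$
\hat m\vee\tilde m\le U+\max_{p\in\mathcal P}|\langle p,b\rangle|=U+o_{\mathbb P}(r_n).
$$
Let $\chi(t)=\arctan\{(t-m(w))/r_n\}$. The arctangent is increasing and Lipschitz, with range of length $\pi$. Together with (8), this gives
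$$
\begin{aligned}
\mathbb E\{\chi(\hat m)-\chi(\tilde m)\}_+&=\mathbb E\chi(\hat m\vee\tilde m)-\mathbb E\chi(\tilde m)\\
&\le\mathbb E\chi(U)-\mathbb E\chi(U_0)+\pi\varepsilon+o(1)\\
&\le\pi(2K^2+1)\varepsilon+o(1).
\end{aligned}
$$
Since $\varepsilon$ is arbitrary, the left side tends to zero.

The map $y\mapsto-T(-y)$ is also dominated by $\mathcal P$. Applying the same argument to it, with responses $-\hat Y$ and $-Y^*$, handles the negative part. Hence $\chi(\hat m)-\chi(\tilde m)\to0$ in probability. Since $(\tilde m-m(w))/r_n$ is tight, it follows that $(\hat m-\tilde m)/r_n\to0$ in probability. ∎

## E Proof of Corollary 3.3.1

We apply Theorem 3.3 with the interval family and $r_n=n^{-\alpha}$. Condition (i) was checked in Section 3.2.

### E.1 Domination

Write $\psi(t)=\lambda_+t_++\lambda_-t_-$. The fit $f$ to responses $y$ satisfies
$$
f_i-y_i=z_i-z_{i-1},\qquad z_i\in\partial\psi(f_{i+1}-f_i)\ \ (1\le i<n),\qquad z_0=z_n=0.
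$$
Let $(f',z')$ correspond to $y'$, and put $g=f'-f$. Let $I=[k,l]$ be the largest interval containing $j$ on which $g\ge g_j$.

If $l<n$, then $g_{l+1}<g_l$, so monotonicity of $\partial\psi$ gives $z_l'\le z_l$. This inequality is trivial if $l=n$. In the same way, $z_{k-1}'\ge z_{k-1}$. Summing over $I$ gives
$$
(\#I)\,g_j\le\sum_{i\in I}g_i\le\sum_{i\in I}(y_i'-y_i),
$$
which is the required domination.

### E.2 Conditions (ii) and (iii)

Lemma 1 and the Cauchy–Schwarz inequality give $\max_p|\langle p,b\rangle|=O_{\mathbb P}(n^{-\alpha_1-\alpha_2})$, which proves (iii). Lemma 1 also gives
$$
\delta^2:=\max_{I\ni j}\frac1{\#I}\sum_{i\in I}\mathbb E[\xi_i^2\mid\mathcal G]=O_{\mathbb P}(n^{-2(\alpha_1\wedge\alpha_2)}).
$$
Consider the intervals $I\ni j$ with $2^l\le\#I<2^{l+1}$. By Doob's inequality on each side of $j$, the maximum of $(\sum_{i\in I}\xi_i)^2/\#I$ over these intervals has conditional mean at most a constant times $\delta^2$. Summing over $l$ gives $\mathbb E[\Delta^2\mid\mathcal G]\lesssim\delta^2\log n$. Since $A^2\lesssim\log n$, condition (ii) follows.

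### E.3 Condition (iv)(b)

We use the dynamic programming recursion for the fused lasso (Johnson, 2013). If $\phi$ is differentiable and strongly convex, then $t\mapsto\min_{t'}\{\phi(t')+\psi(t-t')\}$ has derivative $\phi'(t)$ clipped to $[-\lambda_-,\lambda_+]$. Define
$$
\begin{aligned}
F_1^-(t)&=0,&F_{i+1}^-(t)&=\operatorname{clip}_{[-\lambda_+,\lambda_-]}\{F_i^-(t)+y_i-t\},\\
F_n^+(t)&=0,&F_{i-1}^+(t)&=\operatorname{clip}_{[-\lambda_-,\lambda_+]}\{F_i^+(t)+y_i-t\}.
\end{aligned}
$$
Minimizing the objective over all coordinates except $f_j=t$ leaves a strictly convex function of $t$. Its derivative is $-F(t)$, where
$$
F(t)=y_j-t+F_j^-(t)+F_j^+(t).
$$
So $T(y)>t$ if and only if $F(t)>0$. Take $y=Y^*$ and fix $s>0$. Since $F_j^\pm$ do not involve $y_j$,
$$
T(Y^*-s\mathbf 1_j)\le t<T(Y^*+s\mathbf 1_j)\quad\Longrightarrow\quad|F(t)|\le s.\tag{10}
$$

We claim that $\mathbb P(|F(t_n)|\le s)\to0$ for every deterministic sequence $t_n\to m(w)$.

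Fix $k$. The $2k+1$ design points nearest to $w$ converge to $w$, and at least $k$ of them lie on one side of $W_j$. Condition on $\mathcal G$ and on all responses except the $k$ adjacent to $j$ on that side. Then $F(t_n)$ is a constant plus the position after $k$ steps of a clipped walk with a fixed starting point. The increments $Y_i^*-t_n$ are bounded and their variances are bounded away from zero. Their means tend to zero in probability, by continuity of $m$.

Since $\lambda_++\lambda_-\to\infty$, with probability tending to one at most one barrier is within reach of the walk. After a translation and possibly a reflection, Lindley's formula expresses the final position as
$$
x_0+S_k\qquad\text{or}\qquad\max\{x_0+S_k,\ S_0,\dots,S_{k-1}\}.
$$
Here $x_0$ is fixed and $S_l$ is the sum of the last $l$ increments. Centering the increments changes these quantities by $o_{\mathbb P}(1)$.

For centered increments, the invariance principle for bounded triangular arrays applies. As $k\to\infty$, the variables $S_k$ and $\max_{l<k}S_l$, divided by the standard deviation of $S_k$, converge in law to $N(0,1)$ and $|N(0,1)|$. The convergence is uniform over arrays with the given bounds, both limits are continuous, and the standard deviation tends to infinity. So the probability that either variable falls in an interval of length $2s+2$ tends to zero, uniformly in the interval. Letting $n\to\infty$ and then $k\to\infty$ proves the claim.

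Fix $\varepsilon>0$ and an integer $N$, and apply the claim to the finitely many points $m(w)+i\varepsilon r_n$ with $|i|\le N$. By (10), with probability tending to one none of them lies in
$$
\big[T(Y^*-s\mathbf 1_j),\ T(Y^*+s\mathbf 1_j)\big).
$$
By monotonicity, $\tilde m$ lies between the endpoints of this interval. Its length is therefore at most $\varepsilon r_n$ whenever $|\tilde m-m(w)|<(N-1)\varepsilon r_n$. Tightness of $(\tilde m-m(w))/r_n$ gives (iv)(b). ∎

## F Proof of Proposition 2

Write each of $x$, $x'$, $\xi$ and $b$ as a sum of vectors supported on single folds. For fold $k$, center conditionally on the other folds and on all covariates. Under this conditioning, $\Psi$ and $\mathcal P$ are fixed and the observations in fold $k$ are independent.

The bounds in Sections C.1 and E.2 therefore hold for each fold's vector. Each bounded quantity is a seminorm of that vector, so the bounds also hold for the sum over folds.

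The rest of Section C.1 uses Theorem 3.1, which is deterministic. Sections D and E.3 use conditional independence only for the oracle pseudo-outcomes. They apply unchanged with $\mathcal G=\sigma(W_1,\dots,W_n)$. ∎

## References

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. *IEEE International Conference on Data Science and Advanced Analytics*.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability* 47.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics* 51.

Garriga, T., Mesinovic, M., De Bretton-Gordon, L., Sanz, G., Brando, A. and Zhu, T. (2026). Doubly robust learning of heterogeneous survival treatment effects under time-varying treatments. arXiv:2610.26710.

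Johnson, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *Journal of Computational and Graphical Statistics* 22.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Qiu, H., Carone, M., Luedtke, A. and Gilbert, P. B. (2025). Sequentially doubly robust estimation of conditional survival probability with time-varying covariates. arXiv:2510.10372.

Rambachan, A., Coston, A. and Kennedy, E. H. (2022). Counterfactual risk assessments under unmeasured confounding. arXiv preprint.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics* 3.

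Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909, revised 2026.

van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Annals of Statistics* 48.

Westling, T., Gilbert, P. and Carone, M. (2020). Causal isotonic regression. *Journal of the Royal Statistical Society, Series B* 82.
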